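\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\head}[1]{\bigskip\begin{center}{\bf #1}\end{center}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the global controllability\\ of the generalized triangular form}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract.}

Pavlichkov introduced a coordinate-free generalization of the triangular form and proved that systems of this class are globally controllable in any prescribed time. We give a short self-contained proof of this theorem. It consists of an induction on a convex cone of velocities, the error estimate of Euler's method, and one application of the Brouwer fixed point theorem. It uses no Lie brackets, regular points, linearization or discontinuous feedback. The controls obtained are piecewise constant. The argument works for $C^1$ data on a connected manifold, and it does not use the involutivity of the distributions that define the class.

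\medskip
{\bf Key words:} Triangular form, singular case, global controllability, saturation, Brouwer fixed point theorem.

{\bf Mathematics subject classification:} 93B05, 93B03, 93C10.

\head{1. Introduction.}

The controllability of triangular systems
\[
\dot x_i=f_i(x_1,\dots,x_{i+1}),\quad i=1,\dots,n-1;\qquad \dot x_n=f_n(x_1,\dots,x_n,u)
\]
has been studied since the work of Korobov \cite{K}. If the derivative of each $f_i$ in its last argument is nonzero, the system is locally feedback linearizable. In the singular case these derivatives may vanish, even on open sets. Korobov and Pavlichkov \cite{KP} showed that a sufficiently smooth triangular system is nevertheless globally controllable if each $f_i$ is surjective in its last argument.

Pavlichkov \cite{P} then expressed this surjectivity in terms of a flag of integrable distributions, and proved global controllability for the resulting wider class (theorem 3.1 below). His proof, the only one we know of, starts from a point where the system is regular and makes $n-1$ backstepping steps. Each step constructs a discontinuous feedback, analyses its trajectory, smooths it, and corrects the endpoint by means of a controllable linearization and a fixed point argument. A measurable selection finally gives the control.

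Another approach to controllability is the saturation method of Jurdjevic and Kupka \cite{JK,J}; see \cite{A,BP} for recent versions. One enlarges the set of available vector fields by nonnegative combinations, by limits, and by conjugation with motions that can be performed arbitrarily fast. This shows that the reachable set is dense. Exact controllability is then usually deduced from a Lie algebra rank condition and Krener's theorem \cite{Kr}. For the class of \cite{P} the rank condition can fail on open sets (see \cite[example 1.1]{KP}), so this route needs a second argument, to find a point of full rank and pass through it.

Our goal is a proof with no such second part. We apply saturation to \emph{continuous families} of reachable points, and treat time as one more coordinate. We show that a whole coordinate cube centred at the target is a uniform limit of such families. By Brouwer's theorem, one of the families contains the target.

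The ingredients are not new. The operations on vector fields are those of \cite{JK}. Keeping the approximations continuous in a parameter, and finishing with a topological argument, is the idea of the solid controllability of Agrachev and Sarychev \cite{AS}. It is also the idea of the uniform saturation of Glatt-Holtz, Herzog and Mattingly \cite{GHM}, the work closest to ours in method. Both papers use it to control finite-dimensional projections of partial differential equations. Lemma 5.1 is a version of the classical relaxation theorem, proved like the Lie--Trotter formula. What we add is a pointwise form of this method, in which the hypothesis of \cite{P} is precisely the induction step. The proof uses no result from the works just cited.

\head{2. Notation and preliminaries.}

Throughout, $M$ is a smooth connected manifold of dimension $n\ge1$ without boundary, and $N=\R\times M$, with points $z=(t,x)$. Vectors and vector fields on $M$ are also regarded as vectors and vector fields on $N$ with zero $t$-component. By Whitney's embedding theorem we view $M$, and hence $N$, as a closed submanifold of a Euclidean space, with norm $|\cdot|$. A \emph{cut-off} is a smooth nonnegative function with compact support.

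Let $v$ be a $C^1$ vector field defined on an open set $D_v$. Its local flow is denoted by $\Phi_v^s$. For finite sequences $v=(v_1,\dots,v_m)$ and $\tau=(\tau_1,\dots,\tau_m)\in\R^m$ we put
\[
\Phi_v^\tau=\Phi_{v_1}^{\tau_1}\circ\dots\circ\Phi_{v_m}^{\tau_m},
\]
and write $\Phi_v^{-\tau}$ for the inverse map. A lower asterisk denotes the tangent map.

Let $a$ be a given vector field on $M$, and let $\Delta$ assign a linear subspace $\Delta(x)\subset T_xM$ to each $x\in M$. We write $v\in\Delta$ if $v(x)\in\Delta(x)$ for all $x\in D_v$, and put
\begin{equation}\label{plus}
\Delta^+(x)=\Delta(x)+\bigl\{(\Phi_v^\tau)_*\,a(\Phi_v^{-\tau}(x))-a(x)\bigr\}.
\end{equation}
Here $v$ runs over all finite sequences of $C^1$ fields $v_i\in\Delta$, and $\tau$ over all sequences for which $\Phi_v^{-\tau}(x)$ is defined.

By a \emph{flow} on $N$ we mean a one-parameter group of maps $\theta^s:N\to N$ such that $(s,z)\mapsto\theta^s(z)$ is of class $C^1$. Its \emph{velocity} $\dot\theta(z)=\partial_s\theta^s(z)|_{s=0}$ is a continuous vector field. A compactly supported $C^1$ field $Y$ on $N$ generates a flow $\Phi_Y$. Such a field has a Lipschitz constant $L$, and Gronwall's lemma gives
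\begin{equation}\label{gron}
|\Phi_Y^h(z)-\Phi_Y^h(z')|\le e^{Lh}|z-z'|,\qquad h\ge0,\quad z,z'\in N.
\end{equation}

\head{3. Main result.}

The generalized triangular form of \cite{P} is a system
\begin{equation}\label{gtf}
\dot x=a(x)+\beta(x,u)\,b(x),\qquad x\in M,\quad u\in\R,
\end{equation}
where the vector fields $a,b$ and the scalar function $\beta$ satisfy the following conditions.

\medskip
{\bf (A)} {\it $b(x)\ne0$ and $\beta(x,\R)=\R$ for all $x\in M$.}

\medskip
{\bf (B)} {\it Put $\Delta_0(x)=\R\,b(x)$, and define $\Delta_k=\Delta_{k-1}^+$ successively by \eqref{plus}, using smooth fields $v_i$. For each $k=0,\dots,n-1$, this gives an involutive distribution $\Delta_k$ of rank $k+1$.}

\medskip
Condition (B) combines (B1) and (B2) of \cite{P}. The main result of \cite{P} is the next theorem for a simply connected $M$, data of class $C^{n+1}$, and controls in $L_\infty$.

\medskip
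{\bf Theorem 3.1.} {\it Let $a,b,\beta$ be of class $C^1$ and satisfy (A) and (B). Then for all $t_0<T$ and all $x^0,x^T\in M$ there is a piecewise constant control that steers \eqref{gtf} from $x(t_0)=x^0$ to $x(T)=x^T$.}

\medskip
We prove it in a form that retains only the hypotheses we use.

\medskip
{\bf Theorem 3.2.} {\it Let $U$ be a set, and let $a$ and $f(\cdot,u)$, $u\in U$, be $C^1$ vector fields on $M$. Suppose that there are an integer $r\ge0$ and linear subspaces $\Delta_0(x),\dots,\Delta_r(x)$ of $T_xM$ such that, for all $x\in M$,

\smallskip
{\rm (C1)} $a(x)+\Delta_0(x)\subset f(x,U)$;

{\rm (C2)} $\Delta_k(x)\subset\Delta_{k-1}^+(x)$ for $k=1,\dots,r$;

{\rm (C3)} $\Delta_r(x)=T_xM$.

\smallskip\noindent
Then for all $t_0<T$ and all $x^0,x^T\in M$ there is a piecewise constant control that steers the system $\dot x=f(x,u)$ from $x(t_0)=x^0$ to $x(T)=x^T$.}

\medskip
Theorem 3.1 is the case $f=a+\beta b$, $r=n-1$. Indeed, (A) gives (C1). Condition (B) gives (C3), and also (C2), because restricting \eqref{plus} to smooth fields can only make the set smaller.

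\medskip
{\bf Example 3.1.} Consider the block triangular system $\dot x_i=f_i(x_1,\dots,x_{i+1})$, $i=1,\dots,\nu$, with $x_i\in\R^{m_i}$ and $x_{\nu+1}=u$. Assume that each $f_i$ is of class $C^1$ and that each map $f_i(x_1,\dots,x_i,\cdot)$ is onto $\R^{m_i}$. Take $a=(f_1,\dots,f_{\nu-1},0)$ and $r=\nu-1$, and let $\Delta_k$ be the coordinate subspace of the last $k+1$ blocks. Then (C1) and (C3) are clear. A translation of the block $x_{\nu-k+1}$ is generated by a constant field in $\Delta_{k-1}$. It leaves the first $\nu-k-1$ blocks of $a$ unchanged and can give the next block any value, so (C2) holds. Thus theorem 3.2 applies. Under further smoothness assumptions, \cite{KP} obtains for these systems controls that depend continuously on the endpoints; we do not reprove that.

\head{4. The reduction of the main result to a statement on families of reachable points.}

From now on we assume (C1)--(C3) and fix $t_0$ and $x^0$. Let $\Reach\subset N$ consist of $(t_0,x^0)$ and of all $(t,x)$, $t>t_0$, such that some piecewise constant control steers $x^0$ to $x$ on $[t_0,t]$. We must show that $(T,x^T)\in\Reach$.

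Put $Q=[0,1]^{n+1}$, and let
\[
\K=\text{the closure in $C(Q;N)$ of }\{F\in C(Q;N)\mid F(Q)\subset\Reach\},
\]
with respect to uniform convergence. Only the points $F(\lambda)$ have to depend continuously on $\lambda$. Nothing is required of the controls that reach them.

\medskip
{\bf Definition 4.1.} {\it A flow $\theta$ on $N$ is {\bf admissible} if, for every $F\in\K$ and every continuous $s:Q\to[0,\infty)$, the map $\lambda\mapsto\theta^{s(\lambda)}(F(\lambda))$ belongs to $\K$.}

\medskip
{\bf Theorem 4.1.} {\it Under conditions (C1)--(C3), every compactly supported $C^1$ vector field on $N$ with nonnegative $t$-component generates an admissible flow.}

\medskip
We first derive theorem 3.2 from this statement.

Consider the set of $x\in M$ for which the constant map $\lambda\mapsto(t_0,x)$ belongs to $\K$. It contains $x^0$, and it is closed because $\K$ is closed. It is open by theorem 4.1: a field on $M$ that is constant in a chart, multiplied by a cut-off on $N$, carries $(t_0,x)$ to any prescribed nearby point $(t_0,x')$. Since $M$ is connected, this set is all of $M$.

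Choose a diffeomorphism $\varphi$ of $\R^n$ onto an open subset of $M$ with $\varphi(\frac12,\dots,\frac12)=x^T$, and put
\[
P(\lambda_0,\dots,\lambda_n)=\bigl(t_0+2\lambda_0(T-t_0),\ \varphi(\lambda_1,\dots,\lambda_n)\bigr).
\]
Then $P$ is a diffeomorphism of $\R^{n+1}$ onto an open subset of $N$, and it takes the centre $c$ of $Q$ to $(T,x^T)$. Let $Y_i$ be the field $P_*(\partial/\partial\lambda_i)$ multiplied by a cut-off that is supported in this open set and equals $1$ on $P(Q)$. By theorem 4.1 the flows of $Y_0,\dots,Y_n$ are admissible. The constant map $P(0)=(t_0,\varphi(0))$ belongs to $\K$, and
\[
P(\lambda)=\bigl(\Phi_{Y_n}^{\lambda_n}\circ\dots\circ\Phi_{Y_0}^{\lambda_0}\bigr)(P(0)),\qquad\lambda\in Q.
\]
Hence $P|_Q\in\K$.

So there is a continuous $F:Q\to\Reach$ so close to $P|_Q$ that, for all $\lambda\in Q$, the vector $\lambda-P^{-1}(F(\lambda))$ is defined and has all its coordinates in $[-\frac12,\frac12]$. The continuous map
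\[
\lambda\mapsto c+\lambda-P^{-1}(F(\lambda))
\]
sends $Q$ into itself. By Brouwer's theorem it has a fixed point $\lambda^*$, and then
\[
(T,x^T)=P(c)=F(\lambda^*)\in\Reach.
\]
It remains to prove theorem 4.1.

\head{5. Proof of theorem 4.1.}

For $z\in N$, let $\Gamma(z)\subset T_zN$ be the closed convex cone generated by the velocities $\dot\theta(z)$ of all admissible flows $\theta$.

\medskip
{\bf Lemma 5.1.} {\it Let $Y$ be a compactly supported $C^1$ vector field on $N$ such that $Y(z)\in\Gamma(z)$ for all $z$. Then $\Phi_Y$ is admissible.}

\medskip
We postpone the proof of the lemma to section 6. Put $X=\partial_t+a$. We show by induction on $k=0,\dots,r$ that
\begin{equation}\label{ind}
X(z)+\Delta_k(x)\subset\Gamma(z)\qquad\text{for all }z=(t,x)\in N.
\end{equation}

\emph{The case $k=0$.} Fix $z$ and $u\in U$. Put $X_u=\partial_t+f(\cdot,u)$, and take a cut-off $\chi$ with $\chi(z)=1$. Each trajectory of $\chi X_u$ is either a point or an increasing reparametrization of an arc of a trajectory of $X_u$. Hence $\Phi_{\chi X_u}^s(\Reach)\subset\Reach$ for $s\ge0$. For this flow, the operation in definition 4.1 therefore preserves the set of continuous maps $Q\to\Reach$. It is continuous with respect to uniform convergence, so it preserves $\K$. Thus $X_u(z)\in\Gamma(z)$, and (C1) gives \eqref{ind}.

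\emph{The step from $k-1$ to $k$.} Every $w\in\Delta_{k-1}(x)$ is the limit of the vectors $\varepsilon(X(z)+w/\varepsilon)\in\Gamma(z)$ as $\varepsilon\downarrow0$. Hence
\begin{equation}\label{fast}
\Delta_{k-1}(x)\subset\Gamma(z)\qquad\text{for all }z=(t,x)\in N.
\end{equation}
Fix $z=(t,x)$, a sequence $v=(v_1,\dots,v_m)$ of $C^1$ fields $v_i\in\Delta_{k-1}$, and $\tau$ such that $y=\Phi_v^{-\tau}(x)$ is defined. The corresponding path from $y$ to $x$ consists of compact arcs $\gamma_i\subset D_{v_i}$ of trajectories of the $v_i$. Let $V_i$ be $v_i$ multiplied by a cut-off on $N$ that is supported in $\R\times D_{v_i}$ and equals $1$ near $\{t\}\times\gamma_i$. Then
\[
\Psi=\Phi_{V_1}^{\tau_1}\circ\dots\circ\Phi_{V_m}^{\tau_m}
\]
is a $C^1$ diffeomorphism of $N$ that coincides with $\mathrm{id}\times\Phi_v^\tau$ near $(t,y)$.

By \eqref{fast} and lemma 5.1, the flows of both $V_i$ and $-V_i$ are admissible. So composition with $\Psi$ or with $\Psi^{-1}$ preserves $\K$. Consequently, if $\theta$ is admissible, so is the flow $\Psi\circ\theta^s\circ\Psi^{-1}$, whose velocity at $z$ is $\Psi_*\dot\theta(t,y)$. Since $\Psi_*$ is linear, it maps $\Gamma(t,y)$ into $\Gamma(z)$. By the induction hypothesis $X(t,y)\in\Gamma(t,y)$, and therefore
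\[
X(z)+\bigl[(\Phi_v^\tau)_*\,a(y)-a(x)\bigr]=\Psi_*X(t,y)\in\Gamma(z).
\]
Adding \eqref{fast}, we get $X(z)+\Delta_{k-1}^+(x)\subset\Gamma(z)$. Now (C2) gives \eqref{ind}.

For $k=r$, \eqref{ind} and (C3) say that $\partial_t+T_xM\subset\Gamma(z)$. Being a closed cone, $\Gamma(z)$ then contains every vector with nonnegative $t$-component. Theorem 4.1 follows from lemma 5.1. \hfill$\square$

\head{6. Proof of lemma 5.1.}

Fix $\varepsilon>0$. At each point of $\supp Y$, some finite nonnegative combination of velocities of admissible flows differs from $Y$ by less than $\varepsilon$. By continuity the same holds near that point. So $\supp Y$ is covered by finitely many open sets $O_j$, with such combinations $W_j$ satisfying $|Y-W_j|<\varepsilon$ on $O_j$. Take cut-offs $\psi_j$ supported in $O_j$ such that $\sum\psi_j\le1$, with equality on $\supp Y$. Then
\[
Y-\sum\psi_jW_j=\sum\psi_j(Y-W_j)
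\]
has norm at most $\varepsilon$ everywhere. Expanding the $W_j$, we obtain admissible flows $\theta_1,\dots,\theta_m$ and cut-offs $\rho_1,\dots,\rho_m$ such that
\begin{equation}\label{pu}
\Bigl|Y(z)-\sum_{i=1}^m\rho_i(z)\,\dot\theta_i(z)\Bigr|\le\varepsilon\qquad\text{for all }z\in N.
\end{equation}

For $h\ge0$ define $g_h:N\to N$ by
\[
g_h(z)=\bigl(\theta_m^{h\rho_m(z)}\circ\dots\circ\theta_1^{h\rho_1(z)}\bigr)(z).
\]
Let $F\in\K$, and let $h:Q\to[0,\infty)$ be continuous. Applying definition 4.1 successively to $\theta_1,\dots,\theta_m$, with the durations $h(\lambda)\rho_i(F(\lambda))$, we see that
\begin{equation}\label{keep}
\text{the map }\lambda\mapsto g_{h(\lambda)}(F(\lambda))\text{ belongs to }\K.
\end{equation}

The difference $g_h(z)-\Phi_Y^h(z)$ vanishes for $h=0$, and also for $z$ outside the compact set $\supp Y\cup\bigcup_i\supp\rho_i$. Its derivative in $h$ is continuous in $(h,z)$, and equals $\sum\rho_i(z)\dot\theta_i(z)-Y(z)$ at $h=0$. By \eqref{pu} and uniform continuity there is $h_0>0$ such that
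\begin{equation}\label{one}
|g_h(z)-\Phi_Y^h(z)|\le2\varepsilon h,\qquad 0\le h\le h_0,\quad z\in N.
\end{equation}
For such $h$ and $z$, put $d_l=|g_h^l(z)-\Phi_Y^{lh}(z)|$, where $g_h^l$ is the $l$-th iterate of $g_h$. Then $d_0=0$, and \eqref{one} and \eqref{gron} give $d_{l+1}\le2\varepsilon h+e^{Lh}d_l$. Hence
\begin{equation}\label{euler}
|g_h^l(z)-\Phi_Y^{lh}(z)|\le2\varepsilon\,lh\,e^{Llh},\qquad l=1,2,\dots
\end{equation}

Now take $F\in\K$ and a continuous $s:Q\to[0,\infty)$. Put $S=\max s$, and choose an integer $l>S/h_0$. By \eqref{keep}, used $l$ times, the map $\lambda\mapsto g_{s(\lambda)/l}^{\,l}(F(\lambda))$ belongs to $\K$. By \eqref{euler}, its uniform distance from the map $\lambda\mapsto\Phi_Y^{s(\lambda)}(F(\lambda))$ is at most $2\varepsilon Se^{LS}$. The numbers $L$ and $S$ do not depend on $\varepsilon$, and $\K$ is closed, so the latter map belongs to $\K$. This proves lemma 5.1, and with it theorems 4.1, 3.2 and 3.1. \hfill$\square$

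\end{document}
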